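# A Short Finite-Time Analysis of Kernelised Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $\tilde O(\sqrt{\tilde dT})$ regret bound of Valko, Korda, Munos, Flaounas, and Cristianini (2013) for SupKernelUCB, where $\tilde d$ is the effective dimension of the contexts played. We give each level of the algorithm its own copy of the reward noise and treat that noise as extra coordinates of the unknown parameter. Prediction then becomes an orthogonal projection, and the bound follows from two short lemmas about its residual. The original statement omits a necessary condition linking the exploration parameter to the norm of the reward function. With this condition, our theorem covers every norm and every regulariser. For the original tuning it gives the original inequality, constants included, with a logarithmic factor to spare.

## 1 Introduction

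An agent that is offered more actions than it can try must generalise from one action to another. In a kernelised contextual bandit it does so through a similarity function between contexts, and the contexts may change at every round. Valko et al. (2013) introduced SupKernelUCB for this problem and bounded its regret by $\tilde O(\sqrt{\tilde dT})$. Their proof has seven lemmas. It follows the individual eigenvalues of a covariance operator through time, solves a constrained maximisation problem, and imports four lemmas from Auer (2002).

Our contribution is a self-contained proof, for the same algorithm, built on a single vector. For each level $s$ we place the reward function and a private copy of the noise in one vector $\omega_s$. For each prediction there is then a residual $h$, independent of $\omega_s$, with three properties:

- the error of the prediction is $\langle h,\omega_s\rangle$;
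- its confidence width is $\|h\|$;
- storing the action multiplies a Gram determinant by $1+\|h\|^2$.

These facts replace the separate tools that even a proof assembled from later literature needs (Table 1). We use no covariance operator, primal-dual identity or eigenvalue perturbation, and we never condition on a random index set. The only non-elementary result we quote is the Azuma-Hoeffding inequality.

| | Valko et al. (2013) | With later tools | This paper |
|---|---|---|---|
| **independence** | Lemma 6, from Auer (2002) | conditioning on the random index sets (Li, Wang, & Zhou, 2019) | $h$ does not depend on $\omega_s$ |
| **prediction error** | dualisation and Lemma 1 | variance decomposition, then a fixed-design interval (Vakili et al., 2021) | error $\langle h,\omega_s\rangle$, width $\lVert h\rVert$ |
| **size of a level** | Lemmas 2–5 | elliptical potential lemma, then comparison with the full kernel matrix | one growing Gram determinant |

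Table 1: Three routes to the regret bound.

One correction is unavoidable. The original theorem tunes the algorithm without regard to the norm of the reward function $\theta^*$, and in that generality it is false. We prove it as printed whenever $\gamma\|\theta^*\|^2\le\ln T$, where $\gamma$ is the regulariser. For all larger norms we prove the $\tilde O(\sqrt{\tilde dT})$ rate with a larger exploration parameter.

Section 2 recalls the model, the algorithm and earlier work. Section 3 constructs the projection. Section 4 proves the bound and then compares it with the original statement.

## 2 Background

### 2.1 Basic Model

There are $N$ actions and $T\ge3$ rounds, and we write $[n]=\{1,\dots,n\}$. In round $t$, action $a$ has a context $x_{a,t}$ and a reward $r_{a,t}\in[-1,1]$ with mean

$$\mu_{a,t}=\langle\phi(x_{a,t}),\theta^*\rangle .$$

Here $\phi$ maps contexts into a Hilbert space $\mathcal H$, the vector $\theta^*\in\mathcal H$ is unknown, and $\|\phi(x_{a,t})\|\le1$. The kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$. As usual for this family of algorithms, the contexts are arbitrary but fixed before play, and the reward vectors of different rounds are independent.

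The agent sees the current contexts, plays $a_t$, and observes $r_t=r_{a_t,t}$. We put $x_t=x_{a_t,t}$. With $a_t^*$ a maximiser of $\mu_{a,t}$, the regret is

$$R(T)=\sum_{t=1}^T\big(r_{a_t^*,t}-r_t\big).$$

We use the following form of the Azuma-Hoeffding inequality (Cesa-Bianchi & Lugosi, 2006, Lemma A.7). Let $X_1,\dots,X_n$ be martingale differences such that, given the past, $X_i$ lies in an interval of fixed length $b_i$. Then for $x>0$,

$$\mathbb P\Big(\sum_iX_i>x\Big)\le\exp\Big(-2x^2\Big/\sum_ib_i^2\Big).\tag{1}$$

### 2.2 The SupKernelUCB Algorithm

The algorithm has a regulariser $\gamma>0$ and an exploration parameter $\eta$. It stores past rounds in levels $s=1,2,\dots$, all initially empty. Let $\Psi_t^{(s)}$ be the set of rounds stored at level $s$ before round $t$. With indices running over this set, put $K=[k(x_i,x_j)]_{i,j}$, $y=[r_i]_i$ and $k_x=[k(x_i,x)]_i$. The prediction and width for $x=x_{a,t}$ are

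$$\hat\mu_{a,t}^{(s)}=k_x^\intercal(K+\gamma I)^{-1}y,\qquad \hat\sigma_{a,t}^{(s)}=\gamma^{-1/2}\sqrt{k(x,x)-k_x^\intercal(K+\gamma I)^{-1}k_x}.$$

These are defined for all $a,t,s$, whether or not the algorithm computes them.

**Algorithm 1** SupKernelUCB, round $t$

Start with $s=1$ and $A_1=[N]$. At level $s$, write $w_a=\eta\hat\sigma_{a,t}^{(s)}$ and $u_a=\hat\mu_{a,t}^{(s)}+w_a$, and follow the first rule that applies.

- **(a)** If $w_a\le1/\sqrt T$ for all $a\in A_s$, play a maximiser of $u_a$ over $A_s$ and store nothing.
- **(b)** If $w_a\le2^{-s}$ for all $a\in A_s$, move to level $s+1$ with $A_{s+1}=\{a\in A_s:u_a\ge\max_{b\in A_s}u_b-2^{1-s}\}$.
- **(c)** Otherwise play some $a\in A_s$ with $w_a>2^{-s}$, and store round $t$ at level $s$.

The choice in (c) follows any fixed rule based on $A_s$ and the widths. Rule (b) cannot be used once $2^{-s}\le1/\sqrt T$, so every round stops by level $S=\lceil\log_2\sqrt T\rceil\le\log_2T$.

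### 2.3 Related Work

The levels, the independence they provide, and the elimination argument are due to Auer (2002). Chu, Li, Reyzin, and Schapire (2011) adapted them to ridge regression. The closest later analysis is that of Li, Wang, and Zhou (2019), for a variant of the linear algorithm; see also Takemura et al. (2021). From Li et al. we take two ideas: summing the levels as a geometric series, and allowing confidence intervals to fail occasionally.

Determinants are the standard way to control widths (Dani, Hayes, & Kakade, 2008; Abbasi-Yadkori, Pál, & Szepesvári, 2011). Using them to count rounds of large width appears in Lattimore and Szepesvári (2020, Exercise 19.3), and that book also describes the device of drawing rewards in advance. Splitting a log-determinant into leading and trailing eigenvalues is also familiar (Srinivas, Krause, Kakade, & Seeger, 2010; Valko, Munos, Kveton, & Kocák, 2014).

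It is classical that ridge regression is interpolation with a regularised kernel; see Kanagawa, Hennig, Sejdinovic, and Sriperumbudur (2025, Section 6.6). The variance decomposition of Vakili, Bouziani, Jalali, Bernacchia, and Shiu (2021, Proposition 1) is Pythagoras' theorem for our residual. What we add is the combination of this geometry with one noise table per level, so that a single construction supplies all three rows of Table 1.

For a fixed action set, batched elimination attains a comparable rate with a simpler algorithm (Li & Scarlett, 2022), but it does not treat changing contexts. If the contexts may instead react to past rewards, Jin (2026) shows that $\tilde O(\sqrt{dT})$ regret is unattainable in the $d$-dimensional linear model with Gaussian noise.

## 3 Kernelised UCB as a Projection

We first choose a convenient way to generate the rewards. Draw $S$ independent copies $r^{(1)},\dots,r^{(S)}$ of the whole table $(r_{a,t})_{a,t}$. When round $t$ stops at level $s$, take the rewards of that round from table $s$. The stopping level and the action are determined by entries from earlier rounds. Hence, given the past, the rewards of round $t$ have their original law, and the law of the whole run is unchanged.

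Next we give each noise variable a coordinate. In $\mathcal H\oplus\mathbb R^{N\times T}$, with $e_{a,t}$ the standard basis of the second summand, define

$$z_{a,t}=\big(\gamma^{-1/2}\phi(x_{a,t}),\,0\big),\qquad v_t=\big(\gamma^{-1/2}\phi(x_t),\,e_{a_t,t}\big),\qquad\omega_s=\big(\gamma^{1/2}\theta^*,\,r^{(s)}-\mu\big).$$

The vectors $\omega_1,\dots,\omega_S$ are independent. Both means and observations are now exact inner products: $\mu_{a,t}=\langle z_{a,t},\omega_s\rangle$, and $r_i=\langle v_i,\omega_s\rangle$ for every round $i$ stored at level $s$.

Let $h=h_{a,t}^{(s)}$ be the component of $z_{a,t}$ orthogonal to the span of $\{v_i:i\in\Psi_t^{(s)}\}$. These $v_i$ have Gram matrix $I+K/\gamma$, and their inner products with $z_{a,t}$ form the vector $k_x/\gamma$. Therefore

$$h=z_{a,t}-\sum_ic_iv_i,\qquad c=(K+\gamma I)^{-1}k_x.$$

Taking inner products gives $\langle h,\omega_s\rangle=\mu_{a,t}-c^\intercal y$ and $\|h\|^2=\langle h,z_{a,t}\rangle=(k(x,x)-c^\intercal k_x)/\gamma$. In other words,

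$$\mu_{a,t}-\hat\mu_{a,t}^{(s)}=\langle h,\omega_s\rangle,\qquad\hat\sigma_{a,t}^{(s)}=\|h\|.\tag{2}$$

## 4 Analysis

Let $\lambda_1\ge\dots\ge\lambda_T\ge0$ be the eigenvalues of $K_T=[k(x_i,x_j)]_{i,j\le T}$. The effective dimension of Valko et al. (2013) and its accompanying logarithm are

$$\tilde d=\min\Big\{j\ge1:\sum_{i>j}\lambda_i\le j\gamma\ln T\Big\},\qquad l_T=\max\Big\{\ln\Big(1+\frac T{\tilde d\gamma}\Big),\ \ln T\Big\}.$$

Both depend on the contexts actually played.

**Theorem 1** *Let $\gamma>0$ and $\delta\in(0,1)$, and suppose that $\eta>0$ satisfies*

$$\eta^2\ge\gamma\|\theta^*\|^2+2\ln\big(2N\sqrt T/\delta\big).\tag{3}$$

*Then, with probability at least $1-\delta$, the regret of SupKernelUCB obeys*

$$R(T)\le48\,\eta\sqrt{\tilde d\,l_T\,T}.$$

**Remark 1** *The original tuning $\eta=\sqrt{2\ln(2TN/\delta)}$ satisfies (3) exactly when $\gamma\|\theta^*\|^2\le\ln T$. This includes the normalised case $\gamma=1$, $\|\theta^*\|\le1$. It also includes any fixed $\gamma$ and $\theta^*$ once $T$ is large enough.*

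**Remark 2** *Given a bound $L\ge\max\{1,\|\theta^*\|\}$, take $\eta^2=\gamma L^2+2\ln(2N\sqrt T/\delta)$. Then $\gamma=1/L$ gives regret $\tilde O(\sqrt{L\tilde dT})$, and constant $\gamma$ gives $\tilde O(L\sqrt{\tilde dT})$. These are the two rates in Remark 3 of Valko et al. (2013).*

The first step of the proof shows that each confidence interval rarely fails.

**Lemma 1** *Under (3), for all $a\in[N]$, $t\in[T]$ and $s\in[S]$,*

$$\mathbb P\Big(\big|\mu_{a,t}-\hat\mu_{a,t}^{(s)}\big|>\eta\hat\sigma_{a,t}^{(s)}\Big)\le\frac\delta{N\sqrt T}.$$

**Proof.** Fix $\omega_1,\dots,\omega_{s-1}$. We claim that this determines which rounds and actions are stored at levels $1,\dots,s$. Suppose it does so up to the start of some round. By (2), the predictions and widths at levels $1,\dots,s-1$ are then determined. Hence so are their decisions, including the set $A_s$ if level $s$ is reached. At level $s$, the widths alone decide whether rule (c) applies and which action it stores, and widths do not involve rewards. Later levels store nothing at levels $1,\dots,s$. The claim follows by induction on the round.

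Thus $h=h_{a,t}^{(s)}$ is now a fixed vector, while $\omega_s$ keeps its law. Write $h=(f,g)$, where $g=-\sum_ic_ie_{a_i,i}$ has at most one non-zero entry per round. Put $\rho^2=2\ln(2N\sqrt T/\delta)$. By (1), we have $|\langle g,r^{(s)}-\mu\rangle|\le\rho\|g\|$ except with probability $2e^{-\rho^2/2}=\delta/(N\sqrt T)$. When this holds, the Cauchy-Schwarz inequality and (3) give

$$|\langle h,\omega_s\rangle|\le\gamma^{1/2}\|\theta^*\|\,\|f\|+\rho\|g\|\le\sqrt{\gamma\|\theta^*\|^2+\rho^2}\;\|h\|\le\eta\|h\|.$$

Now apply (2). ∎

The second step bounds the number $n_s$ of rounds ever stored at level $s$. The bound holds on every run, so the randomness of $\tilde d$ causes no difficulty.

**Lemma 2** *If $\eta\ge1$, then $n_s\le3\cdot4^s\eta^2\tilde d\,l_T$ for all $s\in[S]$.*

**Proof.** Appending a vector to a list multiplies the Gram determinant by the squared distance of that vector from the span of the list. Let $V$ be the span of some of the $v_i$ with $i\ne t$. The unit vector $v_t-z_{a_t,t}$ is orthogonal to both $V$ and $z_{a_t,t}$, so

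$$\operatorname{dist}(v_t,V)^2=1+\operatorname{dist}(z_{a_t,t},V)^2.$$

List the vectors $v_t$ stored at level $s$ first, in time order, and then all the others. By (2) and rule (c), each of the first $n_s$ contributes a factor $1+(\hat\sigma_{a_t,t}^{(s)})^2>1+4^{-s}\eta^{-2}$. Each of the others contributes at least $1$. Hence

$$\big(1+4^{-s}\eta^{-2}\big)^{n_s}\le\det\Big(I+\frac{K_T}\gamma\Big)=\prod_{i=1}^T\Big(1+\frac{\lambda_i}\gamma\Big)\le\Big(1+\frac T{\tilde d\gamma}\Big)^{\tilde d}\,T^{\tilde d}\le e^{2\tilde dl_T}.$$

For the first $\tilde d$ factors we used the AM-GM inequality and $\sum_i\lambda_i\le T$. For the rest we used $1+x\le e^x$ and the definition of $\tilde d$. Take logarithms and use $\ln(1+x)\ge2x/3$ on $[0,1]$. ∎

**Proof of Theorem 1.** Put $Q=\eta\sqrt{\tilde dl_TT}$. Since $\eta^2$ and $l_T$ are both at least $\ln T\ge1$, we have $Q\ge\sqrt T\ln T$ and $Q\ge\eta\sqrt T$. Let $\Delta_t=\mu_{a_t^*,t}-\mu_{a_t,t}\le2$. Call round $t$ *good* if $|\mu_{a,t}-\hat\mu_{a,t}^{(s)}|\le\eta\hat\sigma_{a,t}^{(s)}$ for all $a\in[N]$ and $s\in[S]$, and *bad* otherwise.

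*Bad rounds.* By Lemma 1, their expected number is at most $\delta S\sqrt T$. By Markov's inequality, with probability at least $1-\delta/2$ there are at most $2S\sqrt T$ of them. They then contribute at most $4\sqrt T\log_2T\le6Q$ to $\sum_t\Delta_t$.

*Good rounds.* Fix one and drop the index $t$. At every level, $\mu_a\le u_a\le\mu_a+2w_a$. Suppose that $a^*\in A_s$ and rule (b) is used. Every $b\in A_s$ has $u_b\le\mu_{a^*}+2^{1-s}\le u_{a^*}+2^{1-s}$, so $a^*$ survives. Every survivor $a$ satisfies

$$\mu_a\ge u_a-2^{1-s}\ge u_{a^*}-2^{2-s}\ge\mu_{a^*}-2^{2-s}.$$

It follows that $\Delta_t\le2^{3-s}$ if the round is stored at level $s$ (trivially so for $s=1$). If it stops by rule (a), then $\mu_{a^*}\le u_{a^*}\le u_{a_t}$ gives $\Delta_t\le2/\sqrt T\le2Q/T$.

Thus a good round has $\Delta_t\le16Q/T$ unless it is stored at a level with $2^s<T/(2Q)$. By Lemma 2, the good rounds contribute at most

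$$16Q+\sum_{s:\,2^s<T/(2Q)}2^{3-s}n_s\le16Q+\frac{24Q^2}T\sum_{s:\,2^s<T/(2Q)}2^s\le40Q.$$

*Realised rewards.* The variables $r_{a_t^*,t}-r_t-\Delta_t$ are martingale differences, each confined given the past to an interval of length $4$. By (1), their sum is at most $2\eta\sqrt T\le2Q$ except with probability $e^{-\eta^2/2}\le\delta/2$.

Adding the three parts gives $R(T)\le48Q$ with probability at least $1-\delta$. ∎

### 4.1 Relationship with the Original Statement

Put $\eta_0=\sqrt{2\ln(2TN/\delta)}$ and $\bar\eta=\sqrt{2\ln(2TN(1+\ln T)/\delta)}$. Theorem 1 of Valko et al. (2013) asserts that for $\eta=\eta_0$, with probability at least $1-\delta$,

$$R(T)\le\bigg[2+2\Big(1+\frac{\sqrt\gamma}{\bar\eta}\Big)\|\theta^*\|+8\bar\eta\sqrt{\Big(12+\frac{15}\gamma\Big)l_T^3}\,\bigg]\sqrt{\tilde dT}.\tag{4}$$

**Corollary 1** *This assertion holds whenever $\gamma\|\theta^*\|^2\le\ln T$.*

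**Proof.** For $T\le7$, the right side of (4) is at least $2T$. For $T\ge8$ we have $l_T\ge2$, so $48\eta_0\sqrt{l_T}\le8\sqrt{12}\,\bar\eta\,l_T^{3/2}$. Apply Theorem 1 and Remark 1. ∎

The original definition of $\tilde d$ can also be read as using only $x_1,\dots,x_{T-1}$. In that case we leave the last round out of Lemma 2, at a cost of at most $2\le Q$. The constant $48$ becomes $49$, and Corollary 1 is unaffected.

The next result is not used in the proof. It shows why the original assertion needs a restriction.

**Proposition 1** *Take the linear kernel, $\gamma=1$, $\delta=1/4$, and $T$ sufficiently large.*

1. *There is a two-action problem with $\|\theta^*\|^2=O(\ln T)$ on which SupKernelUCB with $\eta=\eta_0$ always violates (4).*
2. *For every algorithm, even one that knows $\|\theta^*\|$, there is a problem on which (4) fails with probability at least $1/2$.*

**Proof.** Both examples have constant contexts and noiseless rewards.

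(1) Take contexts $(1,0)$ and $(0,1/(8\eta_0))$, and $\theta^*=(1/2,\,8\eta_0)$. The rewards are $1/2$ and $1$. As long as action 2 is unplayed, it has $u_2=w_2=1/8$ at every level. At a level holding $n$ rounds, action 1 has

$$u_1=\frac n{2(n+1)}+\frac{\eta_0}{\sqrt{n+1}}\ge\frac12.$$

So neither (a) nor (c) selects action 2 at a level $s\le3$, and (b) removes it at level 3. It is therefore never played, which gives $R(T)=T/2$ and $\tilde d=1$. The right side of (4) is $O(\sqrt T\ln^2T)$.

(2) Take $N=2T$ orthogonal contexts of length $\sqrt{(\ln T)/T}$. Then $K_T$ has trace $\ln T$, so $\tilde d=1$ on every run. Announce the norm $B=T^{1/4}$ and feed the algorithm zero rewards. Some action $j$ stays unplayed with probability at least $1/2$.

Now let $\theta^*$ have norm $B$ and point along context $j$. Action $j$ pays $B\sqrt{(\ln T)/T}\le1$ and all others pay $0$, so the run is unchanged until $j$ is played. Hence $R(T)=B\sqrt{T\ln T}$ with probability at least $1/2$. The right side of (4) is $O(B\sqrt T)$. ∎

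By the first part, the threshold $\ln T$ in Corollary 1 cannot in general be raised by more than a constant factor. By the second, no retuning makes (4) valid for all norms. On that second example, Theorem 1 with equality in (3) gives $O(B\sqrt{T\ln T})$, which is optimal up to a constant.

## 5 Conclusion

Once each level has its own noise coordinates, the prediction error, the confidence width and the growth of the kernel determinant in SupKernelUCB are all read from one residual vector. This gives a proof of the $\tilde O(\sqrt{\tilde dT})$ regret bound in two lemmas, with no change to the algorithm's rules. The proof also identifies how the exploration parameter must depend on the norm of the reward function, and it saves a factor of order $l_T\sqrt{1+1/\gamma}$ in the last term of the original bound.
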